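# Tight Quasi-Polynomial Bounds for Pruning by Paths and Circuits in Gas Networks with Fixed Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning software for gas networks must repeatedly prove that a configuration is infeasible. Humpola gave a sufficient condition which, for each flow, finds a contradiction on a single path or circuit. We determine how far conditions of this kind can go when all flows are fixed. Consider a network with $n$ nodes and positive lower pressure bounds, and let $S$ be the encoding length of the instance and of a tolerance $\varepsilon$. If the instance stays infeasible when its arc constraints are relaxed by $\varepsilon$, then branching on pressures and exact tests of single paths and circuits refute it with $S^{O(\log n)}$ leaves. Such instances can be distinguished from feasible ones in time $S^{O(\log n)}$. Both exponents are optimal up to a constant factor, the first unconditionally and the second under the Exponential Time Hypothesis. The lower bounds hold for planar acyclic networks of compressors, control valves and a single pipe. The feasible set of such a network can have $n^{\Omega(\log n)}$ connected components.

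**Keywords:** Gas Networks; Infeasibility Detection; Branch-and-Bound; Lower Bounds.

## 1 Introduction

A branch-and-bound algorithm for gas network design fixes discrete decisions until a continuous non-convex problem remains, the *active transmission problem*. Humpola [9] shows that its infeasibility can sometimes be certified by a mixed-integer linear program (MILP). The integer part of this MILP searches over flows. For each flow, the linear part looks for a path or a circuit on which the pressures cannot be chosen consistently.

The condition uses only sign information. It is natural to strengthen it by testing paths and circuits exactly, and to branch when no test succeeds. One might hope that this is efficient at least when the flow is known, because every constraint then involves only two pressures. We show that the worst-case cost of this case is quasi-polynomial.

Several related problems have been studied. Groß et al. [7] prove NP-hardness for potential-based flows with switches, and Thürauf [14] proves coNP-hardness for the validation of bookings. In both problems the flows vary. Borraz-Sánchez and Haugland [3] fix the flows and apply dynamic programming to discretized pressures, at a cost that depends on the grid size and exponentially on the treewidth. Shostak [13] characterizes infeasible linear systems with two variables per inequality by paths and circuits, and Megiddo [11] solves such systems in strongly polynomial time. Bodirsky and Mamino [2] extend this to all piecewise linear constraints that are preserved by the median, including many non-convex ones. Our constraints are also preserved by the median. Under the Exponential Time Hypothesis (ETH) [10], our results show that one quadratic equation ends this polynomial solvability.

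Our tools come from parametric shortest paths. Carstensen [4] and Mulmuley and Shah [12] construct graphs whose shortest path cost has $n^{\Omega(\log n)}$ breakpoints. Gajjar and Radhakrishnan [6] make these graphs planar by means of convex costs. We follow their recursive scheme and this planarization idea. Counting breakpoints does not suffice here, since we need path costs that cut prescribed intervals out of one parabola. We therefore give a self-contained construction. Our upper bound combines a nonlinear form of Shostak's argument with the doubling argument of Gusfield [8], which Foschini, Hershberger and Suri [5] extend to monotone piecewise linear maps.

Section 2 defines the problem and the refutations. Section 3 proves the lower bounds and Section 4 the matching upper bounds. Section 5 lists open questions.

## 2 The Active Transmission Problem with Fixed Flows

Let $(V,A)$ be a directed graph without self-loops, with $n=|V|\ge2$. In the model of [9], an arc $a=(v,w)$ couples its flow $q_a$, a control $y_a$ and the pressures $p_v,p_w$ by

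$$\alpha_aq_a|q_a|^{k_a}-\beta_ay_a=p_v^2-\gamma_ap_w^2,\qquad A_a(q_a,p_v,p_w)^T\le b_a. \tag{2.1}$$

All variables have bounds, and $q$ satisfies flow conservation. Suppose that the flow bounds fix a flow satisfying conservation. Eliminating $y$ leaves the **pressure problem**

$$\ell_a\le p_v^2-\gamma_ap_w^2\le u_a\qquad\forall a=(v,w)\in A, \tag{2.2a}$$

$$A'_a(p_v,p_w)^T\le b'_a\qquad\forall a=(v,w)\in A, \tag{2.2b}$$

$$\underline p_v\le p_v\le\overline p_v\qquad\forall v\in V. \tag{2.2c}$$

Throughout, the data of (2.2) are rational, $\gamma_a>0$ and $\underline p_v>0$.

Let $\varepsilon\in(0,1]$ be rational. A point is *$\varepsilon$-feasible* if it satisfies (2.2c) and violates each other inequality by at most $\varepsilon$. An instance without such a point is *$\varepsilon$-infeasible*. The **gap problem** is to distinguish feasible from $\varepsilon$-infeasible instances. We write $S$ for the binary encoding length of the instance and $\varepsilon$.

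A subnetwork *prunes* a box if no point of the box satisfies the constraints of all its arcs. Paths, circuits and the cycle rank of a subnetwork refer to the underlying undirected graph.

**Definition 1.** A **refutation tree** is a finite binary tree of boxes. The root is the box (2.2c). The children of a box arise by adding $p_v\le c$ and $p_v\ge c$, for some $v\in V$ and $c\in\mathbb R$. Every leaf is empty or is pruned by a path or a circuit.

In a **$\mu$-extended tree**, $\mu\ge1$, a leaf may be pruned by any subnetwork of cycle rank at most $\mu$. It may also be pruned by infeasibility of the *convex relaxation*. This relaxation replaces, for each arc $(v,w)$, the set of feasible pairs $(p_v,p_w)$ in the box by its convex hull.

Section 4 of [9] shows the following, for any reference solution. If the infeasibility detection MILP has value zero, then for each admissible flow the constraints on one path or one circuit, together with the variable bounds, are contradictory. Pruning a pressure problem by this MILP is therefore a special case of Definition 1.

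## 3 Lower Bounds for the Pressure Problem

We place one pipe in parallel with an acyclic network of active elements. Each route through the active elements forms a circuit with the pipe and forbids an interval of inlet pressures. The aim is to cover the whole pressure range in such a way that quasi-polynomially many of these intervals are needed.

### 3.1 Definition of the Networks

A **cost graph** is an acyclic digraph in which every node and arc lies on a directed path from $s$ to $t$. It has rational arc costs $c_e(\lambda)=a_e+b_e\lambda$ and a parameter range $[0,\Lambda]$. For a directed $s$-$t$ path $P$ put

$$g_P(\lambda)=\lambda^2+\sum_{e\in P}c_e(\lambda),\qquad g=\min_Pg_P.$$

We turn a cost graph into a gas network. Let $C\ge2$ be the least integer that bounds $\Lambda$, the number of nodes and all $|a_e|,|b_e|$. Put

$$\eta=\frac1{1000C^5},\qquad\theta=\frac{160}9\eta,\qquad\varepsilon=\frac{\eta\theta}{100C}.$$

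Give the nodes equally spaced numbers $\tau_v$ in topological order, with $\tau_s=0$ and $\tau_t=1$. We describe their pressures by coordinates $\lambda_v$, where

$$p_v=5-\tau_v+(1+\tau_v/4)\,\theta\lambda_v.$$

Subdivide each arc $e=(v,w)$ by a node, also called $e$. The two halves are a compressor and a control valve:

$$p_v\le p_e\le\rho_ep_v,\qquad p_w\le p_e-\delta_e, \tag{3.1}$$

$$\rho_e=\frac{4+\tau_w}{4+\tau_v}(1+\eta b_e),\qquad\delta_e=\rho_e(5-\tau_v)-(5-\tau_w)-(1+\tau_w/4)\theta\eta a_e.$$

Since $\tau_w-\tau_v\ge1/C$, we have $1<\rho_e<1.3$ and $\delta_e>0$. The implied inequality $p_w\le\rho_ep_v-\delta_e$ reads

$$\lambda_w\le\lambda_v+\eta c_e(\lambda_v). \tag{3.2}$$

Add a pipe from $s$ to $t$ with $p_s^2-p_t^2=9$. Require $0\le\lambda_s\le\Lambda$, and restrict all other pressures to $[1,10]$.

This is an instance of (2.1) with $\gamma_a=k_a=1$. The pipe has $\alpha_a=9$, $\beta_a=0$ and flow 1. The active arcs have $\alpha_a=0$, $\beta_a=1$ and $|y_a|\le100$, so (2.2a) is redundant for them. Their flows are fixed by sending, for each $e$, one unit along some $s$-$t$ path through $e$.

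For a directed path $P$ starting at $s$, let $f_P$ be the composition of the increasing maps on the right of (3.2). Let $\lambda\in[0,\Lambda]$. Within distance 1 of this range we have $|c_e|\le2C^2$. By induction, all intermediate values in $f_P(\lambda)$ are within $2\eta C^3$ of $\lambda$. Hence

$$\Big|f_P(\lambda)-\lambda-\eta\sum_{e\in P}c_e(\lambda)\Big|\le2\eta^2C^5.$$

Write the pipe equation as $\lambda_t=H(\lambda_s)$. At $p=5$, the function $\sqrt{p^2-9}$ has value $4$ and first two derivatives $5/4$ and $-9/64$. For $p\ge5$ its third derivative lies in $[0,135/1024]$. Taylor's theorem gives $|H(\lambda)-\lambda+\eta\lambda^2|\le7\eta^2C^3$. For every $s$-$t$ path $P$ we obtain

$$|H(\lambda)-\lambda+\eta\lambda^2|\le\frac\eta{100},\qquad|f_P(\lambda)-H(\lambda)-\eta g_P(\lambda)|\le\frac\eta{100}. \tag{3.3}$$

Let $z(\lambda)$ be the pressure vector with $\lambda_s=\lambda$ in which all other pressures are as large as (3.1) allows. It is nondecreasing in $\lambda$ and satisfies all constraints except possibly the pipe equation. Its coordinate $\lambda_t$ is $F(\lambda):=\min_Pf_P(\lambda)$, taken over all $s$-$t$ paths. Two facts follow.

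**(N1)** *If $g(\lambda)\ge1/4$, some feasible point has $\lambda_s=\lambda$.* By (3.3) we can lower the coordinate $\lambda_t$ of $z(\lambda)$ to $H(\lambda)$.

**(N2)** *If $g(\lambda)\le-1/4$, no $\varepsilon$-feasible point has $\lambda_s=\lambda$.* Such a point violates each inequality (3.2) by at most $2\varepsilon/\theta$. The slopes along any path multiply to at most 2, so $\lambda_t\le F(\lambda)+4C\varepsilon/\theta$. The pipe gives $\lambda_t\ge H(\lambda)-\varepsilon/\theta$. Thus $F(\lambda)-H(\lambda)\ge-\eta/20$, contradicting (3.3).

We now specify the cost graphs we need. For $k\ge2$ put

$$m=2^k,\quad D=\{0,\dots,m-1\},\quad B=64m^4,\quad B_i=B^{k-1-i},\quad\Lambda=B^k.$$

For $d=(d_0,\dots,d_{j-1})\in D^j$ with $j\le k$, write $\langle d\rangle=\sum_{i<j}B_id_i$. For $d\in D^k$ call $\lambda^d=\langle d\rangle+1/2$ a *test value*.

**Definition 2.** A cost graph **excludes** $U\subseteq D^k$ if the following hold.

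- **(G1)** $g(\lambda^d)\ge1/4$ for all $d\in D^k\setminus U$.
- **(G2)** $g\le-1/4$ on $[0,\Lambda]$ outside the intervals $[\langle d\rangle,\langle d\rangle+1]$, $d\in D^k\setminus U$.
- **(G3)** Each $g_P$ is at least $-9/16$ at all test values, and is below $1/4$ at no more than one of them.

A *pattern* is a subset of $D^j$ obtained by prescribing some digits, possibly none. Lemma 2 below shows that any union of $2^{O(k)}$ patterns in $D^k$ is excluded by a planar cost graph of size $2^{O(k)}$.

### 3.2 Bounding the Size of Refutations from Below

**Theorem 1.** *For every $k\ge2$ there are pressure problems with the properties below. Each has a planar acyclic network with $2^{O(k)}$ arcs, of which one is a pipe and the others have the form (3.1). Its pressure bounds lie in $[1,10]$, and all its numbers, including $\varepsilon$, have $O(k^2)$ bits.*

*(a) There is an $\varepsilon$-infeasible instance for which every $\mu$-extended tree has at least $2^{k^2}/\max\{3,2^\mu\}$ leaves, for every $\mu\ge1$.*

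*(b) There is an instance whose feasible set has at least $2^{k(k-1)}$ connected components.*

*(c) Every 3-CNF formula with $k^2$ variables and no repeated clauses can be transformed in time $2^{O(k)}$ into an instance that is feasible if the formula is satisfiable, and $\varepsilon$-infeasible otherwise.*

Here $n\le S\le2^{O(k)}$. So refutation trees can need $S^{\Omega(\log S)}$ leaves. This remains true with convex relaxations and exact tests of all subnetworks of cycle rank up to $k^2/2$.

By (c), an algorithm for the gap problem with running time $S^{o(\log S)}$ would solve 3-SAT with $N$ variables in time $2^{o(N)}$, contradicting ETH. Likewise, certificates of any kind that prove infeasibility for all $\varepsilon$-infeasible instances, and are checkable in time $S^{o(\log S)}$, would give unsatisfiability certificates checkable in time $2^{o(N)}$.

*Proof:* In each part we apply Section 3.1 to the cost graph of Lemma 2. Then $\log C=O(k^2)$, which gives the claims on size.

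(c) Identify assignments with $D^k$ by grouping the variables into $k$ blocks of $k$ bits. The assignments that falsify a clause form a union of at most $m^3$ patterns. Let $U$ be the union over all $O(k^6)$ clauses. If $U\ne D^k$, the instance is feasible by (G1) and (N1). Otherwise it is $\varepsilon$-infeasible by (G2) and (N2).

(b) Take $U=\emptyset$. Every feasible value of $\lambda_s$ lies in one of the disjoint intervals $[\langle d\rangle,\langle d\rangle+m]$, $d\in D^{k-1}$. Each of these contains a feasible value.

(a) Take $U=D^k$. The instance is $\varepsilon$-infeasible. Each of the $2^{k^2}$ *test points* $z(\lambda^d)$ lies in some leaf, so it suffices to bound their number in one leaf. Both $F$ and $H$ differ from the identity by less than $1/2$. With (G2) and (3.3) this gives

$$F(\lambda)<H(\lambda)<F(\lambda')\quad\text{for test values }\lambda<\lambda'. \tag{3.4}$$

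**Case 1: the leaf is pruned by a subnetwork $G'$ of cycle rank at most $\mu$.** Suppose that it contains $2^\mu+1$ test points, the largest being $z^*=z(\lambda^*)$. Then $G'$ contains the pipe. Distinct $s$-$t$ paths form distinct circuits with the pipe, so $G'$ contains at most $2^\mu-1$ directed $s$-$t$ paths of active arcs. By (G3), the leaf contains a test point $z(\lambda)$ with $\lambda<\lambda^*$ and $g_P(\lambda)\ge1/4$ for all these paths.

Set $p_s=z(\lambda)_s$. In topological order, make each other pressure as large as possible subject to $p\le z^*$ and to the upper bounds (3.1) of the entering arcs of $G'$. By induction, $z(\lambda)\le p\le z^*$. A compressor of $G'$ has $p_e=\rho_ep_v\ge p_v$, because $z^*_e=\rho_ez^*_v$. So $p$ lies in the leaf and satisfies the constraints of all active arcs of $G'$.

Trace the binding upper bounds back from $t$. If we reach $s$ along a path $P$, then $\lambda_t=f_P(\lambda)\ge H(\lambda)$ by (3.3). Otherwise we reach a node where $p$ and $z^*$ agree. Since $z^*$ satisfies (3.1), we then have $p_t\ge z_t^*$, and $\lambda_t>H(\lambda)$ by (3.4).

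In both cases we can lower $\lambda_t$ to $H(\lambda)$. By (3.4) the point stays in the leaf. It now satisfies all constraints of $G'$, a contradiction.

**Case 2: the leaf is pruned by the convex relaxation.** Suppose that it contains test points with values $\lambda_1<\lambda_2<\lambda_3<\lambda_4$. By (3.4), the pairs $(\lambda_i,H(\lambda_i))$, $i\le3$, satisfy the bounds of the leaf. By (3.3), the chord from the first pair to the third passes below the second at vertical distance at least

$$\eta(\lambda_2-\lambda_1)(\lambda_3-\lambda_2)-\eta/50\ge0.98\,\eta.$$

On the other hand, $0<H(\lambda_2)-F(\lambda_2)<0.58\,\eta$ by (G3) and (3.3). So $(\lambda_2,F(\lambda_2))$ lies in the convex hull of the three pairs. Thus $z(\lambda_2)$ satisfies the relaxation, a contradiction. $\square$

It remains to construct the cost graphs. We want to express $(\lambda-\langle d\rangle)^2$ through the cost of a path, although a node cannot store all digits of $d$. The path will therefore choose each digit many times and store only a signed sum of its choices.

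Fix $0\le j<k$. Write each *position* $u\in\{1,\dots,2^j-1\}$ as $2^{\nu(u)}$ times an odd number, and call $\nu(u)$ its *level*. Let $\sigma_u\in\{1,-1\}$ be congruent to that odd number modulo 4. For $x\in D^{2^j-1}$ put $r_0=0$ and

$$r_u=r_{u-1}+\sigma_ux_u,\qquad Y_u=x_u(r_u+r_{u-1})=\sigma_u(r_u^2-r_{u-1}^2),$$

$$E_u=B_{\nu(u)}x_u^2-2\lambda x_u+\sigma_u\sum_{h<\nu(u)}B_h\big(Y_{u+2^h}-Y_{u-2^h}\big),$$

$$Q(x,\lambda)=\lambda^2+\sum_{i<j}B_i\operatorname*{avg}_{\nu(u)=i}E_u.$$

Call $x$ *regular with digits $d\in D^j$* if $x_u=d_{\nu(u)}$ for all $u$.

**Lemma 1.** *Let $\lambda\in\mathbb R$. If $x$ is regular with digits $d$, then $Q(x,\lambda)=(\lambda-\langle d\rangle)^2$. If $x$ is not regular, then $Q(x,\lambda)\ge B_j^2$.*

*Proof:* Let $\ell$ be the first level on which $x$ is not constant, with $\ell=j$ if $x$ is regular. Let $d_h$ be the value of $x$ on level $h<\ell$, and put $\xi=\lambda-\sum_{h<\ell}B_hd_h$.

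Let $h<\ell$ and $\nu(u)>h$. For $0<c\le2^h$, both $u-c$ and $u+c$ have level $\nu(c)\le h$. Their odd parts sum to a multiple of 4, so their signs are opposite and their contributions to $r$ cancel. Hence

$$r_{u+2^h}-r_{u-2^h-1}=r_{u+2^h-1}-r_{u-2^h}=\sigma_ux_u,$$

and therefore

$$\sigma_u\big(Y_{u+2^h}-Y_{u-2^h}\big)=2d_hx_u. \tag{3.5}$$

So a level $i<\ell$ contributes $B_id_i\big(B_id_i-2\lambda+2\sum_{h<i}B_hd_h\big)$ to $Q$. These terms and $\lambda^2$ add up to $\xi^2$. This settles the regular case.

Now let $\ell<j$. Let $\bar x$ be the mean of $x$ on level $\ell$, and put $\zeta=|\xi/B_\ell-\bar x|$. This level holds at most $m/2$ integers, not all equal, so their variance is at least $1/m$. By (3.5), $\xi^2$ and the contribution of level $\ell$ add up to

$$\operatorname*{avg}_{\nu(u)=\ell}(\xi-B_\ell x_u)^2\ge B_\ell^2(\zeta^2+1/m).$$

For $\nu(u)=i>\ell$, equation (3.5) gives

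$$E_u=B_ix_u^2-2\xi x_u+\sigma_u\sum_{\ell\le h<i}B_h\big(Y_{u+2^h}-Y_{u-2^h}\big).$$

All $|Y_u|$ are at most $2m^3$, and $|\xi|\le B_\ell(\zeta+m)$. So $|E_u|\le B_\ell(10m^3+2m\zeta)$. Since $\sum_{i>\ell}B_i\le2B_\ell/B$, we obtain

$$\frac Q{B_\ell^2}\ge\zeta^2+\frac1m-\frac{20m^3+4m\zeta}B\ge\frac1m-\frac{20m^3}B-\frac{4m^2}{B^2}\ge\frac1{2m}.$$

The claim follows from $B_\ell\ge B\cdot B_j$. $\square$

**Lemma 2.** *Given $2^{O(k)}$ patterns in $D^k$, a cost graph excluding their union $U$ can be built in time $2^{O(k)}$. Its coefficients have $O(k^2)$ bits, and it stays planar when the arc $(s,t)$ is added.*

*Proof:* We first build a gadget for $j<k$, a pattern $\Pi\subseteq D^j$ and a number $b\in\{0,\dots,B-1\}$. Put $o=(b+1/2)B_j$ and $R=B_j/2+1/4$. Substitute $x_u=\sigma_u(r_u-r_{u-1})$ in the terms $\lambda x_u$, and use the second expression for $Y_u$. This gives

$$Q(x,\lambda)=\lambda^2+\sum_u\big(\kappa_ux_u^2+\varphi_u(r_u,\lambda)\big),$$

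where $\kappa_u>0$ and $\varphi_u$ is affine in $\lambda$.

The gadget is the part of a grid that is reachable from $s$, which lies in row 0. Each step leads from one column to the next. For each position $u$ in turn there are $m$ steps:

- In step $i\le m-1$, a path stays in its row $r$ at cost 0, or moves to row $r+\sigma_u$ at cost $(2i-1)\kappa_u$. If $\Pi$ prescribes the digit $d_{\nu(u)}$, it must move in exactly the first $d_{\nu(u)}$ steps.
- In step $m$, it stays in its row $r$ at cost $\varphi_u(r,\lambda-o)$.

The last column is joined to $t$ by arcs with the affine cost $(\lambda-o)^2-\lambda^2-R^2$. For $j=0$ the gadget is one such arc. The gadget has $O(m^4)$ arcs. The diagonal arcs of each step are parallel, so it is planar with $s$ and $t$ on the outer face.

For a path $P$, let $x_u$ count its moves at position $u$. These cost at least $\kappa_ux_u^2$, with equality if they come first. Thus $g_P(\lambda)\ge Q(x,\lambda-o)-R^2$. Equality is attained for every regular $x$ with digits in $\Pi$.

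By Lemma 1, an irregular $x$ gives $g_P\ge B_j^2-R^2\ge1/4$ everywhere. To a regular $x$ with digits $d$ assign the interval

$$I=[\langle d\rangle+bB_j,\ \langle d\rangle+(b+1)B_j].$$

Then $Q(x,\lambda-o)$ is the squared distance from $\lambda$ to the midpoint of $I$. Hence $Q(x,\lambda-o)-R^2$ is at most $-1/4$ on $I$, and at least $1/4$ at distance $1/2$ or more from $I$.

Connect the following gadgets in parallel:

1. for each $j<k$ and $m\le b<B$, the gadget with $\Pi=D^j$;
2. for each given pattern and each last digit $b$ that it allows, the gadget with $j=k-1$, where $\Pi$ is the projection of the pattern to the first $k-1$ digits.

Consider the unit intervals $[z,z+1]$ with integers $0\le z<\Lambda$. The intervals $I$ of the first family cover exactly those for which $z$ has a base-$B$ digit of at least $m$. The intervals of the second family are $[\langle d\rangle,\langle d\rangle+1]$, $d\in U$. This proves (G1) and (G2). Intervals of the first family contain no test value. Those of the second contain one and have $R^2=9/16$. This proves (G3). $\square$

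## 4 Matching Upper Bounds

We now allow arbitrary instances of (2.2), with any number of pipes and arbitrary polyhedral operating ranges. The notation of Section 3 is no longer in use. "Polynomial" always means polynomial in $S$.

### 4.1 Definition of Links and Walks

A row of (2.2b) without variables is checked directly. A row with one variable is relaxed by $\varepsilon$ and moved into (2.2c). In a refutation tree this costs one branching, whose other side is pruned by the arc. We may assume that the remaining box is nonempty.

Choose an integer $M\ge2$ of polynomial length such that all pressure bounds lie in $[1/M,M]$. The function

$$\psi(t)=t\cdot\min\{\max\{|t|,1/M\},M\}$$

is an odd increasing bijection of $\mathbb R$ that equals $t^2$ on this range.

Each node $v$ has two *literals* $v$ and $-v$, with $p_{-v}=-p_v$. Every remaining arc inequality can be written as $p_y\le f(p_x)$, where $x,y$ are literals of different nodes and $f$ is an increasing bijection of $\mathbb R$. For (2.2b), $f$ is affine. For (2.2a), it has the form $\psi^{-1}\circ(\text{affine})\circ\psi$.

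**Definition 3.** Such an inequality is a **link** from $x$ to $y$. Its **mirror**, which is also a link, is the equivalent inequality $p_{-x}\le f^*(p_{-y})$ with $f^*(t)=-f^{-1}(-t)$.

A **walk** $W$ from $x$ to $y$ is a possibly empty sequence of consecutive links. It implies $p_y\le f_W(p_x)$, where $f_W$ is the composition of their functions. It is **simple** if its nodes are distinct. It is a **loop** if it is nonempty, starts and ends at the same node, and repeats no node otherwise.

A loop ends at $y=x$ or at $y=-x$. It lies on one arc or one circuit of the network.

Choose an integer $K\ge2$ of polynomial length such that every link function $f$ and its inverse are $K$-Lipschitz and $|f(0)|\le K$. The *$\sigma$-relaxation* adds $K\sigma$ to the right side of each original inequality, so that its mirror has the function $f^*(t+K\sigma)$. Each link function grows by at least $\sigma$ and at most $K^2\sigma$. For a nonempty walk, $f_W$ grows by at least $\sigma$.

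Let $L$ be the least power of two with $L\ge n$. Let $F^\ell_{xy}$ be the minimum of $f_W$ over all walks from $x$ to $y$ with at most $\ell$ links, and put $F_{xy}=F^L_{xy}$. Pairs without such a walk are omitted below.

### 4.2 Certifying Infeasibility in Quasi-Polynomial Time

**Theorem 2.** *For pressure problems with rational data and positive lower pressure bounds, the gap problem can be solved deterministically in time $S^{O(\log n)}$. Every $\varepsilon$-infeasible instance has a refutation tree with $S^{O(\log n)}$ leaves.*

*Proof:* We use Lemmas 3–5, which are stated and proved afterwards. Choose $\sigma>0$ of polynomial length such that every solution of the $\sigma$-relaxation within the bounds is $\varepsilon$-feasible. This is possible because $\psi$ is $2M$-Lipschitz. Put $\omega=\sigma/4$.

**Step 1: cells.** Let $x,y\in\{v,-v\}$. Lemma 5 divides $[-M,M]$ into $S^{O(\log n)}$ intervals, each with a walk $W$ such that $f_W\le F_{xy}+\omega$ on it. Apply Lemma 4 to the constant $-2\omega$ and to $f_W(p_x)-p_y$, viewed as a function of $p_x$. After this refinement, one of the following holds throughout each interval:

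$$f_W(p_x)\le p_y-\omega, \tag{4.1a}$$

$$F_{xy}(p_x)\ge p_y-4\omega. \tag{4.1b}$$

Overlay the partitions for the four pairs $x,y$ on the range of $p_v$, and call the resulting closed intervals *cells*. Mark a cell if (4.1a) was obtained for one of the pairs. No feasible point has $p_v$ in a marked cell. On an unmarked cell, the inequality of every loop at $v$ holds in the $\sigma$-relaxation.

**Step 2: a 2-CNF formula.** We want to choose one cell for each node. The cells of $-v$ are the reflected cells of $v$. For each interior cut point, a Boolean variable says on which side of it the chosen cell lies. There are three kinds of clauses, each with at most two entries.

1. The choices at consecutive cut points of a node are consistent.
2. No marked cell is chosen.
3. Let $x,y$ belong to different nodes. Let $I$ be a cell of $x$ with right end $b$, and let $J$ be a cell of $y$ with left end $a$. Evaluate $F_{xy}(b)$ within $\omega$. If the result is below $a-\omega$, forbid choosing both $I$ or a lower cell for $x$, and $J$ or a higher cell for $y$.

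A clause of the third kind is present only if $F_{xy}(b)<a$. So every feasible point yields a satisfying assignment.

Such a clause is always present if $F_{xy}(b)<a-2\omega$. So a satisfying assignment yields a box that meets both hypotheses of Lemma 3 for the $\sigma$-relaxation. This box contains an $\varepsilon$-feasible point. Since 2-SAT is solvable in linear time [1], the first claim follows.

**Step 3: a tree.** For an $\varepsilon$-infeasible instance the formula is unsatisfiable. It then has an empty clause, or a variable $X$ with implication chains from $X$ to $\neg X$ and back [1]. Query $X$, and then the variables along the appropriate chain. This gives a decision tree of linear size in which each leaf falsifies a clause. Read each query as a branching at its cut point.

For a clause of the first kind, the leaf is empty.

For a clause of the third kind, take a walk with $f_W(b)<a$. Let its literals be $x_0,\dots,x_\ell$ and its functions $f_1,\dots,f_\ell$. By continuity we can choose $c_0=b$ and $c_i>f_i(c_{i-1})$ with $c_\ell<a$. Branch successively on $p_{x_i}$ at $c_i$. The side $p_{x_i}\ge c_i$ is pruned by one arc, and the last remaining box is empty.

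**Step 4: marked cells.** For a clause of the second kind, the leaf confines $p_v$ to a cell $J$ on which some walk $W$ satisfies (4.1a). This walk may contain several circuits, so we unfold it.

Traverse $W$ with a stack of node copies, starting with a copy of $v$. If the next node has a copy on the stack, attach the link to that copy and remove the entries above it. Otherwise attach the link to a new copy and push that copy. The stack always forms a path of copies of distinct nodes. The result is therefore a cactus, that is, a connected graph in which each edge lies on at most one cycle. Each cycle consists of copies of distinct nodes, and the walk ends at the first copy of $v$.

Give that copy the range $J$, and give the others the ranges of their originals. Add the mirrors of the links. By (4.1a), this system is infeasible even after $\sigma'$-relaxation with $\sigma'=\omega/(2LK^{L+2})$.

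The cactus has only $O(L)$ loops. We can thus perform Step 1 for it, with accuracy $\sigma'/4$, by applying Lemma 4 to each loop directly. This gives polynomially many cells, and each marked cell is refuted by one loop. Steps 2 and 3 now give a tree of polynomial size whose leaves are empty or are pruned by one link or one loop.

Perform the same branchings on the original nodes, below our leaf. Copying coordinates maps each resulting box into the corresponding box for the cactus. So each new leaf is empty or is pruned by one arc or one circuit of the network. $\square$

The first of the three lemmas shows that paths and circuits are the only obstructions within a box.

**Lemma 3.** *Consider a finite system of links that is closed under mirroring, and a nonempty box in which $p_x$ has the range $[a_x,b_x]$. Suppose that*

*(i) $f_W(b_x)\ge a_y$ for every simple walk $W$ from $x$ to $y$, and*

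*(ii) the inequality of every loop holds throughout the box.*

*Then the box contains a solution.*

*Proof:* We first extend (i) to all walks. Take a shortest counterexample, with literals $x_0,\dots,x_\ell$ and propagated values $t_0=b_{x_0},\dots,t_\ell<a_{x_\ell}$. No proper prefix or suffix is a counterexample. Hence $t_i\ge a_{x_i}$ for $i<\ell$, and $t_i<b_{x_i}$ for $i>0$.

By (i), the walk contains a loop, say from position $i$ to position $j>i$. If $x_j=x_i$, then (ii) gives $t_j\ge t_i$, and deleting the loop leaves a shorter counterexample. If $x_j=-x_i$, then (ii) at $a_{x_i}$ and monotonicity give $t_j\ge-a_{x_i}=b_{x_j}$. Both cases are impossible.

Now fix a node $v$. Let $W$ be a simple walk from $x$ to $v$, and let $W'$ be one from $x'$ to $-v$. Apply the extended form of (i) to $W$ followed by the mirror of $W'$. It gives

$$-f_{W'}(b_{x'})\le f_W(b_x).$$

Choose $c$ between the largest left side and the smallest right side. The empty walks show that $c\in[a_v,b_v]$. Shrink the range of $p_v$ to $\{c\}$.

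Condition (ii) persists. Condition (i) persists for walks ending at $\pm v$ by the choice of $c$, and for walks starting there by mirroring. Repeat this for all nodes. The box becomes a point, and (i) for single links says that it is a solution. $\square$

A function $f_W$ can have exponential algebraic degree. The next lemma uses monotonicity to approximate it by few polynomials of low degree.

**Lemma 4.** *Consider polynomially many functions $g_i=f_{W_i}+(\text{affine})$, where each $W_i$ has at most $L$ links. Let the affine coefficients and $R,\omega>0$ be rationals of polynomial length. In polynomial time one can divide $[-R,R]$ into closed rational intervals, each with an index $i$ such that $g_i\le\min_jg_j+\omega$ on it.*

*Proof:* We first approximate one function $f_W$ within $\omega/4$ by a piecewise polynomial. Write it as a composition of $1\le r\le3L$ steps, each affine or $\psi^{\pm1}$. Let $h_0,\dots,h_r$ be the partial compositions. They and their inverses can be evaluated to polynomially many bits in polynomial time.

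Put $\delta=1/(24r)$. Choose a set $Z$ of $O(r\log M)$ rationals that contains $\pm M^{\pm1}$ and $\pm M^{\pm2}$, and that divides $\pm[M^{-2},M^2]$ into intervals with end point ratio at most $1+\delta$. Each $h_i$ is increasing, so each point of $Z$ has exactly one preimage under it. Enclose these preimages in rational intervals so short that a constant approximates $f_W$ on each of them.

Let $J=[t_0-\rho,t_0+\rho]$ be one of the remaining intervals, and write $|h_i(J)|$ for the length of its image. On $h_i(J)$ the next step is either affine, or it is $t\mapsto\pm|t|^\beta$ with $\beta\in\{2,1/2\}$. In the latter case $|h_i(J)|\le\delta|h_i(t_0)|$.

We claim that $h_i|_J$ extends holomorphically to the disc $|z-t_0|\le4\rho$, with

$$\big|\log\big(h_i'(z)/h_i'(t_0)\big)\big|\le i/(2r). \tag{4.2}$$

This is clear for $i=0$. Suppose that it holds for $i$. Integration gives $|h_i(J)|\ge2\rho e^{-1/2}h_i'(t_0)$, and hence

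$$|h_i(z)-h_i(t_0)|\le4\rho e^{1/2}h_i'(t_0)\le6|h_i(J)|. \tag{4.3}$$

An affine step leaves the ratio in (4.2) unchanged. Before a power step, (4.3) shows that $h_i(z)/h_i(t_0)$ is within $6\delta$ of 1. So the power extends holomorphically, and it changes the logarithm by at most $12\delta=1/(2r)$. This proves the claim.

Interpolate $f_W$ at $N+1$ equally spaced points of $J$. By (4.3), Cauchy's estimate on discs of radius $3\rho$ and the interpolation remainder formula, the error is at most $6|f_W(J)|(2/3)^{N+1}$. As $|f_W(J)|\le2RK^L$, a polynomial $N$ suffices. Errors in the interpolated values are amplified by at most $2^N$, so polynomially many bits suffice as well.

Overlay the partitions for all $g_i$. On each interval, enclose the real roots of all nonzero differences of the approximating polynomials in short rational intervals. Univariate root isolation does this in polynomial time. Outside the short intervals the order of the polynomials is constant, and we select the smallest. Make the short intervals so small that each $g_i$ varies by at most $\omega/4$ on them. There we select the smallest polynomial at one end point. $\square$

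**Lemma 5.** *Let $\omega>0$ be a rational of polynomial length.*

*(a) For $\ell\le L$ and rational $t$ of polynomial length, $F^\ell_{xy}(t)$ can be evaluated within $\omega$ in polynomial time.*

*(b) In time $S^{O(\log n)}$ one can divide $[-M,M]$ into intervals with rational ends of polynomial length, each with a walk $W$ from $x$ to $y$ of at most $L$ links such that $f_W\le F_{xy}+\omega$ on it.*

*Proof:* (a) All link functions are increasing, so the Bellman–Ford recursion applies. Rounding errors are amplified by at most $K^L$.

(b) Put $\Gamma=(2K)^L$ and $h=\log_2L$. For walks of at most $L$ links, the functions $f_W$ and $F^\ell_{xy}$ are increasing bijections. They and their inverses are $\Gamma$-Lipschitz, and they map $[-R,R]$ into $[-\Gamma R,\Gamma R]$ for $R\ge1$.

In round $i=0,\dots,h$ we construct labelled partitions for all $F^{2^i}_{xy}$, on the range $[-R_i,R_i]$ and with accuracy $\omega_i$, where

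$$R_i=M\Gamma^{h-i},\qquad\omega_i=\omega(4\Gamma)^{i-h}.$$

Round 0 is Lemma 4. To pass from $\ell=2^i$ to $2\ell$ we use

$$F^{2\ell}_{xy}=\min_zF^\ell_{zy}\circ F^\ell_{xz}.$$

Fix $z$. Cut $[-R_{i+1},R_{i+1}]$ at the cut points for $(x,z)$. Also cut it at the preimages under $F^\ell_{xz}$ of the interior cut points for $(z,y)$. We compute these preimages within $\omega_i/\Gamma$ by (a) and bisection, and sort them, which preserves the error bound. Each cut point has one preimage, so the numbers of cut points add.

Each resulting interval has a label $W$ for $(x,z)$. Its image under $F^\ell_{xz}$ lies within $\omega_i$ of one interval for $(z,y)$, with label $W'$. For a given $t$, let $t'$ be the point of the latter interval nearest to $F^\ell_{xz}(t)$. Then

$$f_{W'}(f_W(t))\le f_{W'}(t')+2\Gamma\omega_i\le F^\ell_{zy}\big(F^\ell_{xz}(t)\big)+(3\Gamma+1)\omega_i.$$

Overlay these partitions for the $2n$ literals $z$. Each interval now has at most $2n$ candidate walks. Apply Lemma 4 to them on $[-R_{i+1},R_{i+1}]$ with accuracy $\omega_i$, and restrict the result to the interval. The total error is at most $(3\Gamma+2)\omega_i\le\omega_{i+1}$.

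The lengths of all new end points are bounded by one polynomial, independently of the round. Each round multiplies the number of intervals by a polynomial, and there are $O(\log n)$ rounds. $\square$

## 5 Conclusions and Outlook

With fixed flows and positive pressure bounds, branching on pressures and exact tests of paths and circuits refute every $\varepsilon$-infeasible instance. The worst-case size of these refutations is $S^{\Theta(\log S)}$. Arc-wise convex relaxations do not change this order, and neither do exact tests of subnetworks with $o(\log^2S)$ independent circuits. Under ETH, no algorithm for the gap problem improves the exponent by more than a constant factor. On the other hand, the gap problem is not NP-hard unless all of NP is solvable in quasi-polynomial time.

The hard instances use tolerances of order $2^{-\Theta(\log^2n)}$, so they do not predict running times at engineering accuracy. Two questions remain open here. One is whether Theorem 2 has an analogue for $\varepsilon=0$. The other is whether a quasi-polynomial bound holds when the flow has a fixed number of degrees of freedom.
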